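# The optimal overhead of budgeted parallel search on arbitrary trees of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budgeting parallelizes a tree search by letting each worker visit a limited number of nodes and then hand its unexplored nodes back to a master. Avis and Devroye found the resulting number of restarts on conditional Galton-Watson trees. We find the total overhead, restarts plus idle time, of the best way of choosing budgets on an arbitrary tree. Suppose that the tree has $n$ nodes, $h$ levels and at most $\Delta$ children per node, that there are $p$ workers, and that a restart costs $r$ node visits, with $\Delta$ and $r$ fixed. Suppose also that $n/(ph)\ge K$ for a known $K\to\infty$. In the worst case over $p$ and the tree, the optimal expected relative overhead is asymptotic to $r\ln\Delta/\ln K$. Random budgets thus give asymptotically perfect speedup with the depth first worker unchanged. For deterministic budgets the optimal overhead tends to $r(1-1/\Delta)$. If workers may search in any order, but can give up work only by stopping and returning all of it, the optimal overhead is $K^{-1/2}$ up to powers of $\ln K$. A depth limit together with a budget attains this rate.

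## 1 Introduction

Many enumeration codes spend their time traversing a large irregular tree that is known only through an oracle. With $p$ processors, a tree with $n$ nodes and $h$ levels takes time at least $\max(n/p,h)$. The *slack* $n/(ph)$ therefore measures how much room there is for load balancing. For trees of bounded degree, Karp and Zhang (1993) obtained time $O(n/p+h)$ with a randomized algorithm, and Pietracaprina et al. (2013) did so in constant space per processor. Work stealing takes expected time $n/p+O(h)$ (Blumofe and Leiserson, 1999), so its relative overhead is $O(1/K)$ at slack $K$. Heartbeat scheduling (Acar et al., 2018) controls the cost of creating tasks in a comparable way. In all of these methods a running processor parts with some of its work and keeps the rest.

*Budgeting*, used by Avis and Jordan (2015, 2017) in the programs *mplrs* and *mts*, does without this ability. A worker receives one node, searches below it until a budget runs out, and returns everything it has not explored. There is no communication in between, so existing sequential code can be used almost as it is. The price is paid in two ways: each returned node must be restarted, and workers may stand idle while others use up their budgets.

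Avis and Devroye (2017) analyzed the first cost. On a large conditional Galton-Watson tree with offspring variance $\sigma^2$, a large fixed budget $b$ causes about $n\sqrt{\pi\sigma^2/8b}$ restarts. They discuss idle time and changing budgets informally, and they ask what can be proved for other trees. Behind their analysis lies a basic question: how should budgets be chosen, and how close to perfect speedup can they come?

We answer this question in the worst case for trees of bounded degree, counting both costs. At slack $K$, the best randomized choice of budgets has overhead asymptotic to $r\ln\Delta/\ln K$, where $r$ is the restart cost and $\Delta$ is the degree bound. For deterministic choices the overhead stays bounded away from zero, however closely the master watches the job list. We then let workers search in any order and stop at any time. The optimal overhead becomes $K^{-1/2}$ up to logarithmic factors, which separates the whole framework from work stealing. The upper bounds hold for every $p$. The lower bounds use a number of workers polynomial in $K$. We also give a rule with no parameters that takes expected time $n/p+O(h^2\ln^2n)$ with the original worker. We know of no earlier matching upper and lower bounds for the running time of budgeted search on arbitrary trees.

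Several of our tools are standard: the list scheduling argument of Graham (1969), randomly shifted geometric grids as in online bidding (Chrobak et al., 2008), cutting at every $D$-th level (Baker, 1994), lower bounds from random inputs (Yao, 1977), and the infinite tree of Kesten (1986).

Section 2 describes the search, and Section 3 states the results. Section 4 builds the random trees needed for the lower bounds. The theorems are proved in Sections 5 and 6 and discussed in Section 7.

## 2 Budgeted tree search

Let $T$ be a finite ordered tree with $n$ nodes, $h$ levels and at most $\Delta\ge2$ children per node. Write $T_v$ for the subtree rooted at $v$. Time is discrete. Visiting a node takes one unit of time and reveals how many children it has.

A master keeps a *job list*, which at first holds the root. It may give any node $v$ on the list to a free worker, and this starts a *job* rooted at $v$. The worker spends $r$ units of time restarting, where $r\ge1$ is an integer. It then visits $v$, and after that one *pending* node per unit of time. A node is pending if it is unvisited and its parent was visited in this job. When the job stops, all its pending nodes go on the list. Each node is visited once, and the master takes no time.

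A *scheme* is a rule for making all the decisions involved. It may use random bits and everything revealed so far to any worker, and it must terminate on every finite tree. The tree is fixed before the random bits are drawn. We distinguish two classes.

* In a *budgeted* scheme each job receives a budget $b\ge1$ when it starts, and visits the first $\min(b,|T_v|)$ nodes of $T_v$ in preorder. This is the worker of Avis and Devroye (2017).
* In a *general* scheme a job may visit its pending nodes in any order and stop at any time.

Let $\tau$ be the running time, $R$ the number of jobs and $I$ the total idle time of the $p$ workers. Then
$$p\tau=n+rR+I.\tag{1}$$

For an example, take a *caterpillar* of length $L$. Its nodes $v_1,\dots,v_L$ have $\Delta$ children each, $v_{i+1}$ is the first child of $v_i$, and all other nodes, including $v_{L+1}$, are leaves. A job at $v_1$ with budget $L$ returns $(\Delta-1)L+1$ of the $\Delta L+1$ nodes. A much larger budget avoids these restarts. But if a large subtree hangs from the last child of $v_1$, a large budget keeps every other worker away from it for a long time.

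## 3 The worst-case model and our main results

The *overhead* of a scheme on a tree is $p\,\mathbb E\{\tau\}/n-1$. For a class of schemes put
$$\Phi(K)=\sup_{p\ge1}\ \inf_{\text{schemes}}\ \sup_{T:\ n\ge Kph}\left(\frac{p\,\mathbb E\{\tau\}}{n}-1\right).$$
The scheme may depend on $p$, $K$, $\Delta$ and $r$. We write $\Phi_{\rm bud}$, $\Phi_{\rm det}$ and $\Phi_{\rm gen}$ for budgeted, deterministic budgeted and general schemes. Unless stated otherwise, $\Delta$ and $r$ are fixed, implied constants may depend on them, and $K\to\infty$.

Our main result is the following.

**Theorem 1.** *As $K\to\infty$,*
$$\Phi_{\rm bud}(K)\sim\frac{r\ln\Delta}{\ln K},\qquad\text{while}\qquad\Phi_{\rm det}(K)\to r\Bigl(1-\frac1\Delta\Bigr).$$

The first value is attained by the following scheme.

**The ladder rule.** Put $M=\ln^4K$ and $\rho=K/\ln^7K$. Draw $\theta$ uniformly from $[0,1)$, once for the whole run, and call the numbers $\rho^{\theta+i}$, $i\in\mathbb Z$, *rungs*. For a node $v$ on the list, let $j(v)$ be its distance from the root of the job that returned it, with $j(v)=1$ for the root of $T$. Let $\beta(v)$ be the smallest rung that is at least $Mj(v)$. Give $v$ the budget
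$$\bigl\lceil\beta(v)\min(\mathcal E_v,\ln K)\bigr\rceil,$$
where the $\mathcal E_v$ are independent standard exponential variables. Never leave a worker free while the list is nonempty.

The next theorem says how much can be gained by redesigning the worker.

**Theorem 2.** *For all large $K$,*
$$\frac1{\sqrt K\,\ln^{39}K}\le\Phi_{\rm gen}(K)=O\Bigl(\frac{\ln K}{\sqrt K}\Bigr).$$

The upper bound needs only a depth first worker with a budget and a depth limit, the two controls that *mts* provides. It follows from our last theorem.

**Theorem 3.** *For each $D\in\{1,2,\dots,\infty\}$ there is a scheme that uses depth first jobs with budgets and depth limits, knows neither $n$ nor $h$, and satisfies*
$$\mathbb E\{\tau\}\le\Bigl(1+\frac rD\Bigr)\frac np+C\,r\Delta\min(D,h)\,H\ln^2\Bigl(e+\frac n{pH}\Bigr)$$
*for every $p$ and every tree. Here $H=h+\ln n$ and $C$ is an absolute constant. For $D=\infty$ the scheme is budgeted.*

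## 4 Preliminary results: the branching process view

We first reduce the randomized lower bounds to statements about one small random tree.

A *block* is a random finite tree $U$, together with an event $A$ on which one leaf of $U$, the *exit*, is distinguished. Given $t$, call the block *slow* in a run if $A$ occurs and the exit is visited at least $t$ units of time after the root of $U$.

Substitute $U$ for a leaf of a fixed finite tree, and run a deterministic scheme on the result with any number of workers. The block is *$(\alpha,t)$-hard* for a class of schemes if, for every such tree and every such scheme in the class, at least one of the following holds:

* **(H1)** The expected number of jobs rooted in $U$ is at least $\alpha$.
* **(H2)** $\mathbb P\{U\text{ is slow}\mid A\}\ge1/5$.

**Lemma 1.** *Consider either the budgeted or the general class. Suppose that for every large $K$ there is an $(\alpha,t)$-hard block of mean size $\mu\ge\alpha$ whose exit has depth at most $d$, where $\ln K\le d\le K$ and $t/(Kd)\to\infty$. Suppose that $\mathbb E\{|U|^2\}$, $1/\mathbb P\{A\}$ and the number of levels of $U$ are at most $K^{O(1)}$. Then*
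$$\Phi(K)\ge(1-o(1))\frac{r\alpha}{\mu+2}-O\Bigl(\frac1K\Bigr).$$

*Proof.* We assemble copies of the block into a critical branching process. Let $G=K^{O(1)}$ be an integer, at least 2, that bounds the number of levels of $U$. Let $m$ be the least power of two with $m\ge K/\mathbb P\{A\}$, and let $N$ be a power of two chosen below.

Take a complete binary tree with $N$ leaves and replace the leaves by independent blocks. These form generation 1. A block for which $A$ occurs is declared *fertile* by an independent coin with probability $1/(m\mathbb P\{A\})\le1/K$. Its exit then becomes the root of a complete binary tree with $m$ leaves. If the block has generation $g<G$, these leaves are replaced by independent blocks of generation $g+1$. If $g=G$, they remain leaves and are called *tips*. Let $T$ be the resulting tree and $Z$ its number of tips.

Each generation has $N$ blocks on average. So $\mathbb EZ=N$ and
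$$NG\le\mathbb En\le NG(\mu+1)+2N\le NG(\mu+2).$$
The $N$ subtrees below the top tree are independent. In each of them the generation sizes form a critical Galton-Watson process with offspring variance $m-1$. Hence the size and the number of tips of each subtree have second moments $K^{O(1)}$, independently of $N$.

Call $T$ *good* if $|n-\mathbb En|\le\frac12\mathbb En$. By Chebyshev's inequality we can choose $N=K^{O(1)}$ so that
$$\mathbb P\{T\text{ is not good}\}\le K^{-2},\qquad\mathbb E\{n^2\}\le2(\mathbb En)^2,\qquad\mathbb E\{Z^2\}\le2N^2.\tag2$$
The number of levels of $T$ is at most
$$h_0=\log_2N+G(d+\log_2m)+G=O(Gd).$$
Taking $N$ larger if necessary, we have $p=\lfloor\mathbb En/(2Kh_0)\rfloor\ge1$. With this $p$, every good tree satisfies $Kh_0\le n/p\le6Kh_0$.

We may assume that $\Phi(K)\le r$. Put $\varphi=\Phi(K)+1/K$, and take a scheme whose overhead is at most $\varphi$ on all good trees. By (1), (2), the bound $R\le n$ and the Cauchy-Schwarz inequality,
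$$r\,\mathbb ER\le(\varphi+O(1/K))\,\mathbb En.\tag3$$
On good trees we also have $\mathbb E\{\tau\mid T\}=O(Kh_0)=o(Gt)$.

Let $W$ count the pairs consisting of a tip and a slow block whose exit is an ancestor of that tip. The slow blocks above one tip occupy disjoint time intervals of length at least $t$. So $W\le Z\min(G,\tau/t)$. Using (2) for the trees that are not good, we get
$$\mathbb EW=o(NG).\tag4$$

Now suppose that a block and a coin have been drawn in advance for every possible position in the construction. Fix a position. Condition on the random bits of the scheme, and on the blocks and coins at all positions except this one and those below it. This decides whether the position is occupied. If it is, then forcing its block to be infertile puts us in the setting of the definition of hardness.

Suppose that (H1) holds. Whatever $U$ is, the block is infertile with probability at least $1-1/K$. So it contributes at least $(1-1/K)\alpha$ to the conditional mean of $R$.

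Suppose that (H2) holds. Until the exit is visited, the run depends neither on the coin nor on the lower positions. So the block is both slow and fertile with probability at least $1/(5m)$, and given this it has on average $m$ tips below it. It contributes at least $1/5$ to the conditional mean of $W$.

The expected number of occupied positions is $NG$. By (4), those satisfying (H2) account for $o(NG)$ of this. Hence $\mathbb ER\ge(1-o(1))\alpha NG$, and (3) finishes the proof. $\square$

For budgeted schemes, a caterpillar of random length is hard.

**Lemma 2.** *Let $t=\lceil K\ln^3K\rceil$ and $d=\lceil\ln K\rceil$. Let $U$ be a caterpillar of length $L\in\{1,\dots,t\}$, where $\mathbb P\{L\ge i\}=1/i$ for $1\le i\le t$. Let $A=[L=t]$, and let the exit be the last child of $v_d$. This block is $(\Delta\ln\Delta-\Delta^2/d,\ t)$-hard for budgeted schemes.*

*Proof.* Number the nodes of $U$ in preorder, so that $v_i$ has position $i$. Until $v_i$ is visited, the run is the same for all $L\ge i-1$. So the position $c(i)$ at which the job visiting $v_i$ would exhaust its budget does not depend on such $L$. We have $c(i)\ge i$, and $c(i)$ is nondecreasing in $i$. Put $c=c(d)$.

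If $c\ge t$, then on $A$ the job that visits $v_d$ goes on to $v_t$ while the exit is pending. So (H2) holds.

Suppose that $c<t$, and let $i=\min(d,L+1)$. The job that visits $v_i$ makes its last visit in $U$ at some position $c'\le c$, where either $c'=c$ or $c'>L$. Every job visits an interval of the preorder. Hence every node after position $c'$ whose parent is at or before $c'$ is the root of a job. There are $(\Delta-1)c'+1$ such nodes if $c'\le L$, and $\Delta L+1-c'$ otherwise. The number of jobs rooted in $U$ is therefore at least
$$\bigl(\min\{(\Delta-1)c+1,\ \Delta L+1-c\}\bigr)_+=\sum_{k=c}^{\Delta c}\mathbf 1_{[\Delta L\ge k]}.$$
Since $d\le c<t$, the mean of this is
$$\sum_{k=c}^{\Delta c}\frac1{\lceil k/\Delta\rceil}\ge\sum_{k=c}^{\Delta c}\frac\Delta{k+\Delta}\ge\Delta\ln\frac{\Delta c}{c+\Delta}\ge\Delta\ln\Delta-\frac{\Delta^2}d.\qquad\square$$

A general worker defeats this block by clearing the leaves as it goes. We need a block in which every search order has about $\sqrt u$ pending nodes, or more, after $u$ visits, and in which a shallow exit takes a long time to find.

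**Lemma 3.** *Let $J$ be large, let $B$ be the power of 4 with $J^4\le B<4J^4$, and put $t=4^J/B^8$. There is a block with at most two children per node that is $(1/(10B^4),\,t)$-hard for general schemes. Its mean size is $O(BJ2^J)$ and its exit has depth at most $2J^2$. Its number of levels, $\mathbb E\{|U|^2\}$ and $1/\mathbb P\{A\}$ are at most $2^{O(J)}$.*

*Proof.* **Two kinds of tree.** For $0\le\lambda\le1/2$, an *ordinary* tree $V$ is a Galton-Watson tree in which a node has two children with probability $(1-\lambda)/2$ and none otherwise. We use the following standard facts. For $\lambda>0$,
$$\mathbb E|V|=1/\lambda,\qquad\mathbb E\{|V|^2\}\le2/\lambda^3,\qquad\mathbb E\{|V|^3\}\le\lambda^{-O(1)}.$$
For $\lambda=0$ and integers $z\ge1$, we have $\mathbb P\{|V|>z\}\le z^{-1/2}$, and so $\mathbb E\min(|V|,z)\le3\sqrt z$.

For $\lambda>0$, a *special* tree has the law of $V$ biased by $|V|$. Its mean size is at most $2/\lambda^2$. For $\lambda=0$, a special tree is Kesten's tree. This has an infinite path whose nodes have two children each. A uniformly chosen child continues the path, and the other is the root of an independent ordinary tree.

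Suppose that a search of one of these trees has met $u_2$ nodes with two children and $u_0$ leaves, so that $x=1+u_2-u_0$ nodes are pending. The probability of these particular observations is
$$2^{-u_2-u_0}(1-\lambda)^{u_2}(1+\lambda)^{u_0}\times\begin{cases}1&\text{for an ordinary tree,}\\x+\lambda(u_2+u_0)&\text{for a special tree.}\end{cases}\tag5$$
For $\lambda>0$ the last factor is the conditional mean of $|V|$ divided by its mean. For $\lambda=0$ it counts the pending nodes through which the infinite path can pass.

**The block.** For $k\in\{1,\dots,J,\infty\}$ we define a tree $U_k$, using $\lambda=2^{-k}$, with $\lambda=0$ for $k=\infty$. It has $k$ *stages*. Stage $j$ is a complete binary tree with $B4^j$ leaves, called *ports*. One uniformly chosen port is the *link* of the stage. The link is the root of stage $j+1$ if $j<k$, and is a leaf if $j=k$. Each other port, independently,

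* has one child, the root of an ordinary tree, with probability $2^{-j}$;
* has one child, the root of a special tree, with probability $4^{-j}$;
* is a leaf otherwise.

For finite $k$ we truncate the hanging trees at depth $t$. This cannot be noticed within $t$ visits.

The block is $U_k$, where $k$ is chosen with probability $\pi_k=2^{-k}$ for $k<J$ and $\pi_J=2^{1-J}$. We take $A=[k=J]$, and the exit is the link of stage $J$. Its depth is $J(J+1)+J\log_2B\le2J^2$. Also
$$\mathbb E|U_k|\le3B4^k+2B2^k\cdot2^k+Bk\cdot2\cdot4^k,$$
so the block has mean size $O(BJ2^J)$. The other size bounds follow from the moment bounds above and the truncation.

**Histories.** Fix a surrounding tree and a deterministic scheme. Follow the job that visits the root of the block until it stops or has made $t$ visits in the block. Meanwhile no other worker can enter the block. The *history* is the sequence of block nodes visited, with their numbers of children. The next action of the job in the block is a function of the history, so the history is also defined for $U_\infty$. Write $\mathbb P_k$ for probability in $U_k$.

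At any moment, let $u$ be the number of visited nodes of the block and $x$ the number of its pending nodes. Let $w$ be the sum of $u_2-u_0$ over all hanging trees, so that $w\le x$.

Consider a history $\eta$ in $U_\infty$ in which the link of stage $k$ has not been visited. Given the links and the types of the ports, we apply (5) to each hanging tree. This gives
$$\mathbb P_k\{\eta,\text{ and the link of stage }k\text{ is unvisited}\}\ge(1-\lambda^2)^u(1-\lambda)^{w_+}\,\mathbb P_\infty\{\eta\},\tag6$$
where $\lambda=2^{-k}$. The factor on the right is at least $1-\lambda^2u-\lambda w_+$.

**Typical histories.** We claim that with $\mathbb P_\infty$-probability $1-o(1)$ the following hold throughout the history, for all $1\le j\le J$:

* **(a)** If the link of stage $j$ has been visited, then $x>2^j$.
* **(b)** If $u\ge B^74^j$, then $x>2^j$.
* **(c)** The link of stage $J$ has not been visited, and $w\le B^2\sqrt t$.

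To prove (a), note that until the link is found it is uniform among the unvisited ports of its stage. So, except with probability $B^{-1/2}$, it is not among the first $\sqrt B\,4^j$ ports of stage $j$ to be visited.

Now fix the links. Let $\mathbb Q$ be $\mathbb P_\infty$ conditioned on stage $j$ having no special tree. Suppose that $q$ ports of stage $j$ other than the link have been visited, and that $x_v$ nodes are pending below port $v$. By (5), the likelihood ratio of the history is
$$\frac{d\mathbb Q}{d\mathbb P_\infty}=(1-4^{-j})^{-q}\prod_v\frac1{1+2^{-j}x_v}\ge\exp\bigl(4^{-j}q-2^{-j}x\bigr),$$
where the product runs over these $q$ ports. This ratio is a nonnegative martingale with mean one. So it stays below $B$, except with probability $1/B$. In that case $q\ge\sqrt B\,4^j$ implies $2^{-j}x\ge\sqrt B-\ln B>1$.

To prove (b), we may assume by (a) that the link of stage $j$ is unvisited. Then all visits lie in the first $j$ stages and their hanging trees. The stages have at most $3B4^j$ nodes. They carry on average at most $2B2^j$ ordinary trees. These have $z=B^34^j$ or more nodes in total with probability at most
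$$2B2^j\,\frac{\mathbb E\min(|V|,z)}z\le\frac6{\sqrt B}.$$
The first $J$ stages carry on average at most $BJ$ special trees, and so at most $B^2$, except with probability $J/B$. Outside these events, $u\ge B^74^j$ forces some special tree to have received at least $B^44^j$ visits.

Consider a given special tree, and condition on everything else. Look at the first moment at which it has received at least $B^44^j$ visits and has at most $2^j$ pending nodes. Summing (5) over the ways of reaching this moment shows that it occurs with probability at most
$$2^j\,\mathbb P\{|V|>B^44^j\}\le B^{-2}.$$
Over all special trees the probability is at most $J/B$. Summing over $j$, we find that (a) or (b) fails with probability $O(J/\sqrt B+J^2/B)=o(1)$.

To prove (c), note that the link of stage $J$ is visited with probability at most $t/(B4^J)=o(1)$. Condition on the links and the types of the ports, with at most $B^2$ special trees in the first $J$ stages. Up to the visit of that link, (5) shows that the history has density at most $(t+1)^{B^2}$ with respect to the law in which all hanging trees are ordinary. Under that law $w$ is a simple random walk with at most $t$ steps. So $w$ exceeds $B^2\sqrt t$ with probability at most $(t+1)^{B^2}e^{-B^4/2}=o(1)$. This proves the claim. Call a history *typical* if it satisfies (a), (b) and (c).

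**Hardness.** By (c), for a typical history and $k=J$, the factor in (6) is at least $1-B^{-8}-B^{-2}\ge1/2$.

Suppose first that the job makes $t$ visits in $U_\infty$ with probability at least $1/2$. By (6), in $U_J$ it makes $t$ visits without meeting the exit with probability at least $1/4-o(1)$. So (H2) holds.

Otherwise the job stops earlier, with a typical history, with $\mathbb P_\infty$-probability at least $1/2-o(1)$. Take such a history $\eta$. It ends with $x\ge1$, since $U_\infty$ is infinite. Let $j$ be the least positive integer with $2^j\ge x$, and put
$$k(\eta)=\min(J,\ j+4\log_2B).$$
If $k=k(\eta)<J$, then by (a) the link of stage $j$ is unvisited, and hence so is that of stage $k$. By (b) we have $u<4^k/B$, and also $w\le x\le2^k/B^4$. So (6) applies with a factor of at least $1/2$, as it does when $k=J$. In both cases
$$\pi_{k}\,x\ge\frac x{2^jB^4}\ge\frac1{2B^4}.$$
Each of the $x$ pending nodes becomes the root of a job. The expected number of jobs rooted in the block is therefore at least
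$$\sum_\eta\pi_{k(\eta)}\,x(\eta)\cdot\tfrac12\,\mathbb P_\infty\{\eta\}\ge\frac{1/2-o(1)}{4B^4}\ge\frac1{10B^4}.$$
So (H1) holds. $\square$

## 5 Proof of Theorem 1

### The lower bound for random budgets

The block of Lemma 2 has mean size $\mu=1+\Delta\sum_{i\le t}1/i\sim\Delta\ln K$, and $t/(Kd)\to\infty$. Lemma 1 gives
$$\Phi_{\rm bud}(K)\ge(1-o(1))\frac{r\ln\Delta}{\ln K}.$$

### The upper bound for random budgets

A *chain* is a sequence of jobs, starting with the first job, in which each job returns the root of the next. Suppose that no worker is left free while the list is nonempty, and consider the chain leading to a job that finishes last. At every moment either a job of this chain is running, or the root of one is on the list and all workers are busy. Hence
$$I\le p\cdot(\text{largest total duration of the jobs in a chain}).\tag7$$

Under the ladder rule, the budget of $v$ is at most $2M\rho\,j(v)\ln K=2Kj(v)/\ln^2K$. Along a chain the numbers $j(v)$ sum to at most $h$. So, when $n\ge Kph$,
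$$I\le ph\Bigl(r+\frac{2K}{\ln^2K}\Bigr)=O\Bigl(\frac n{\ln^2K}\Bigr).\tag8$$

It remains to bound $\mathbb ER$. The budgets have the following equivalent description. After each visit, a job with rung $\beta$ tosses a coin that shows heads with probability $1-e^{-1/\beta}\le1/\beta$. It stops at the first head. If it makes $\lceil\beta\ln K\rceil$ visits without a head, it also stops, and we call it *capped*. We generate the coins from independent uniform variables attached to the nodes. The job that visits a node, and its rung, are then determined by $\theta$ and the variables of the earlier nodes in preorder.

**Capped jobs are negligible.** A job at $v$ can be capped only if $|T_v|\ge\lceil\beta\ln K\rceil$. In that case it is capped with probability at most $1/K$, while its expected number of visits is at least $\beta/2$. So capped jobs make on average at most $4n\ln K/K$ visits in total. They return at most $\Delta$ nodes per visit.

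**Jobs that return nodes start in a small set.** Call a job *cut* if it returns a node. Let $S$ consist of the roots of the cut jobs and all their ancestors. The root of every job but the first was returned by a cut job. Therefore
$$|S|\le\sum_{v\text{ root of a cut job}}j(v).$$
A cut job either ends with a head or is capped. Each visit in a job rooted at $v$ produces a head with probability at most $1/(Mj(v))$. So jobs of the first kind contribute at most $n/M$ to the mean of the sum. A capped job makes at least $Mj(v)$ visits, so jobs of the second kind contribute at most $n/M$. Thus $\mathbb E|S|\le2n/M$.

The set $S$ depends on $\theta$, over which we wish to average. We therefore replace it by the deterministic set
$$S^*=\{v:\ \mathbb P\{v\in S\}\ge1/\ln^2K\}.$$
This set is closed under taking ancestors, and $|S^*|\le2n/\ln^2K$. Its complement is a disjoint union of at most $\Delta|S^*|+1$ subtrees $T_u$. The jobs rooted in $S^*$ or at these nodes $u$ number $O(n/\ln^2K)$.

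**The remaining subtrees.** Fix one such subtree $T_u$, with $s$ nodes, and count the job roots in $T_u$ other than $u$. The event $[u\in S]$ contributes at most $s/\ln^2K$ to the mean.

If $u\notin S$, then no job rooted in $T_u$ is cut. So all the job roots in question are returned by one job, the one that visits $u$. We have already accounted for the case in which it is capped. Otherwise it returns nodes of $T_u$ only if it stops with a head at the $k$-th node of $T_u$ for some $k<s$. It then returns at most
$$1+\min\{(\Delta-1)k,\ s-k\}$$
of them. The terms 1 add up to $O(n/\ln^2K)$ over all $u$.

Condition on $\theta$ and on the variables of the nodes before $u$. This fixes the rung $\beta\ge M$ of the job. Wherever the job started, it stops with a head at the $k$-th node of $T_u$ with probability at most
$$\beta^{-1}e^{-(k-1)/\beta}\le e^{1/M}\beta^{-1}e^{-k/\beta}.$$
We bound this by its sum over all rungs and then average over $\theta$. The unconditional probability is at most
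$$\frac{e^{1/M}}{\ln\rho}\int_0^\infty\frac{e^{-k/\beta}}{\beta^2}\,d\beta=\frac{e^{1/M}}{k\ln\rho}.$$
Finally,
$$\sum_{k=1}^{s-1}\frac{\min\{(\Delta-1)k,\ s-k\}}k\le\int_0^s\min\Bigl\{\Delta-1,\ \frac sy-1\Bigr\}\,dy=s\ln\Delta.$$

The sizes $s$ sum to at most $n$, and $\ln\rho\sim\ln K$. Hence
$$\mathbb ER\le\frac{e^{1/M}\,n\ln\Delta}{\ln\rho}+O\Bigl(\frac n{\ln^2K}\Bigr)=(1+o(1))\frac{n\ln\Delta}{\ln K}.$$
Together with (1) and (8), this proves the first assertion of the theorem.

### Deterministic budgets

For the upper bound, use the fixed budget $b=\lceil\sqrt K\rceil$. At most $n/b$ jobs are cut. Every other job visits a leaf, and there are at most $(1-1/\Delta)n+1$ leaves. By (7), $I\le ph(r+b)=o(n)$. So $\Phi_{\rm det}(K)\le r(1-1/\Delta)+o(1)$.

For the lower bound we may take $K$ to be an integer, since $\Phi_{\rm det}$ is nonincreasing. Put
$$p=K,\qquad n_0=2K^4,\qquad\tau_0=6(r+1)K^3.$$
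We build the tree while a given deterministic scheme runs. We maintain an *anchor*, which at first is the root. A node is *live* if it lies in the subtree of the anchor, at distance at most $\lceil\log_2n_0\rceil$ from it. When a job with root $v$ and budget $b$ starts, we proceed as follows.

* If $v$ is not live, we make it a leaf.
* If $v$ is live and $b\le K^2$, the job is *short*. Each of the $b$ nodes it visits gets $\Delta$ children.
* If $v$ is live and $b>K^2$, the job is *long*, and $v$ gets two children. The first is the root of a balanced binary tree with $\min(b,\tau_0)-1$ nodes. The second becomes the anchor.

The construction ends as soon as one of two conditions holds, the first taking precedence.

1. The numbers $\min(b,\tau_0)$ of the long jobs sum to at least $\tau_0$. We then make the anchor the root of a balanced binary tree with $n_0$ nodes.
2. The tree has at least $n_0$ nodes.

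In both cases all nodes still undecided become leaves. One of the conditions is reached before the search ends. Otherwise every live node of the last anchor would have $\Delta$ children, which gives more than $n_0$ nodes.

There are $O(K)$ long jobs, and each lowers the anchor by $O(\ln K)$ levels. So $h\le K^2+O(K\ln K)\le2K^2$, and $n\ge n_0\ge Kph$.

Long jobs cannot overlap in time, because each holds the new anchor until it ends. In the first case, therefore, $\tau\ge\tau_0$ and $n\le3n_0$. The overhead is at least $p\tau_0/(3n_0)-1=r$.

In the second case the long jobs visit fewer than $\tau_0=o(n)$ nodes. Short jobs return at least $\Delta-1$ nodes per visit, so they visit at most $R/(\Delta-1)$ nodes. Every other job visits one node. Hence $n-\tau_0\le R\Delta/(\Delta-1)$. By (1), the overhead is at least $r(1-1/\Delta)-o(1)$. $\square$

## 6 Proofs of Theorems 2 and 3

We begin with the scheme of Theorem 3. It holds back a random half of the job list. If the other half has supplied a lot of work, then the reserve probably holds a lot too, and it is safe to raise the budgets.

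**The deadline rule.** Choose a residue modulo $D$ uniformly at random, and call a node a *border* node if its depth has this residue. For $D=\infty$ there are no border nodes. Jobs search depth first but leave border nodes pending, apart from their own root. This amounts to a depth limit.

The search proceeds in *rounds*. At the start of a round, independent fair coins put each node of the list in the *front* or in the *reserve*. The nodes are queued with the front first. Nodes returned during the round wait for the next round.

A round is divided into *phases*. For $i=1,2,\dots$ in turn there are $40i$ phases of *order* $i$, each of length $2^ir$. Whenever a worker is free, the queue is nonempty and more than $r$ units of the phase remain, the worker takes the next node. Its budget is the remaining time minus $r$. So all workers are free at the end of each phase. The round ends with the phase in which the last front node is taken, or at once if the front is empty. Unused reserve nodes stay on the list.

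*Proof of Theorem 3.* Let $\Gamma$ be the number of rounds and $P$ the number of phases.

**Restarts.** There are on average $n/D$ border nodes. Other nodes are returned only by jobs that run to the end of a phase, and there are at most $p$ such jobs per phase. The other nodes returned by one such job are children of a path with at most $\min(D,h)$ nodes. Hence
$$\mathbb ER\le1+n/D+p\Delta\min(D,h)\,\mathbb EP.\tag9$$

**Idle time.** Call a phase *dry* if the queue is empty at its end. Only the last phase of a round can be dry. In any other phase each worker is idle for at most $r$ units.

Condition on everything that precedes a given round. Let $s_v$ be the number of nodes that a job at $v$ would visit with an unlimited budget. Define the *$i$-weight* of $v$ by
$$y_i(v)=\min\Bigl\{1,\ \frac{r+s_v}{2^ir}\Bigr\},$$
and note that $y_i\le2y_{i+1}$. In a phase of order $i$, the nodes taken by one worker have total $i$-weight at most 2, because all its jobs but the last are completed. If the phase is not dry, the worker is busy for at least half of it, so the total is at least $1/2$.

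Suppose that the round has a dry phase of order $i+1$. Its $40i$ phases of order $i$ were not dry, so the list had total $i$-weight $Y\ge20ip$. The whole reserve was taken in the dry phase, so it has $i$-weight at most $4p$. The number $Y$ does not depend on the coins. Since $(1+e^{-y})/2\le e^{-0.3y}$ on $[0,1]$, Markov's inequality bounds the probability of this event by
$$e^{4p}\prod_v\frac{1+e^{-y_i(v)}}2\le e^{4p-6ip}\le e^{-2i}.$$
The expected time that the round spends in a dry phase is thus at most $2r+\sum_{i\ge1}2^{i+1}re^{-2i}\le3r$. Therefore
$$\mathbb EI\le rp\,\mathbb EP+3rp\,\mathbb E\Gamma.\tag{10}$$

**Rounds and phases.** Fix a node. While it is unvisited, the first unvisited node on the path to it is on the list at the start of each round. That node goes to the front with probability $1/2$, and is then visited. So
$$\mathbb P\{\Gamma>k\}\le n\,\mathbb P\{\mathrm{Bin}(k,1/2)<h\}\le n2^h(3/4)^k,$$
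which gives $\mathbb E\Gamma=O(H)$ with an absolute constant.

Suppose that a round visits $\nu$ nodes and reaches order $i+1$. One of its phases of order $i$ kept every worker busy for at least $2^{i-1}r$ units. A job with $k$ visits lasts at most $2rk$ units, so $\nu\ge2^{i-2}p$. The round therefore has $O(f(\nu/p))$ phases, where $f(y)=\ln^2(e+y)$.

The function $f$ is concave and positive on $[0,\infty)$. Hence $\gamma\mapsto\gamma f(n/(p\gamma))$ is concave and increasing. Two applications of Jensen's inequality give
$$\mathbb EP=O\Bigl(\mathbb E\Bigl\{\Gamma f\Bigl(\frac n{p\Gamma}\Bigr)\Bigr\}\Bigr)=O\Bigl(Hf\Bigl(\frac n{pH}\Bigr)\Bigr),$$
again with absolute constants. Substituting in (9), (10) and (1) proves the theorem. $\square$

*Proof of Theorem 2.* Since $n\le\Delta^h$, we have $h\le H=O(h)$. The function $f(y)/y$ is decreasing. So for $n\ge Kph$, Theorem 3 bounds the overhead by
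$$\frac rD+O\Bigl(\frac{D\ln^2K}K\Bigr).$$
Taking $D=\lceil\sqrt K/\ln K\rceil$ gives the upper bound.

For the lower bound, let $J$ be the least positive integer with $4^J\ge KJ^{35}$. Then $J=\Theta(\ln K)$ and $4^J=\Theta(KJ^{35})$. The block of Lemma 3 has $t=\Theta(KJ^3)$, so Lemma 1 applies with $d=2J^2$. It gives
$$\Phi_{\rm gen}(K)\ge\Omega\Bigl(\frac1{B^5J2^J}\Bigr)-O\Bigl(\frac1K\Bigr)=\Omega\Bigl(\frac1{\sqrt K\,\ln^{38.5}K}\Bigr).\qquad\square$$

## 7 Discussion

The table collects the results. The last line is the known bound for work stealing with a constant cost per steal, which lies outside our model.

| Method | Worst-case overhead at slack $K$ |
|---|---|
| Deterministic budgets | $r(1-1/\Delta)+o(1)$ |
| Random budgets | $(1+o(1))\,r\ln\Delta/\ln K$ |
| Random budgets and depth limits | $K^{-1/2+o(1)}$ |
| Any search order and stopping rule | $K^{-1/2+o(1)}$ |
| Work stealing | $O(1/K)$ |

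Three conclusions follow for the design of budgeted codes. First, a deterministic master that tunes the budget to the job list has the same limiting worst-case overhead as a fixed budget. Second, the two controls in *mts* already give the best exponent available in the framework. Third, the gap to work stealing does not come from a lack of information, since general schemes see everything and may stop a job at any moment. It comes from returning all pending nodes together, each as a separate job.

The hard trees for Theorem 1 are deep, with $h$ larger than $K$. Shallow trees are much easier: Theorem 3 with $D=\infty$ gives time $n/p+O(h^2\ln^2n)$ with the original worker. The factor $h^2$ cannot be improved for budgeted schemes except by logarithms. Indeed, the good trees built from Lemma 2 have at most $h_0=\Theta(K\ln^4K)$ levels and satisfy $n/p\ge Kh_0$. So for each scheme, one of them forces an expected time of at least $n/p+\Omega(h_0^2/\ln^5h_0)$.

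Our results are asymptotic, and the convergence in Theorem 1 is slow. We have not tuned or tested the two rules, and the model charges nothing for the master. It remains open to find the optimal constant in Theorem 1 for a fixed number of workers, and the correct power of the logarithm in Theorem 2.
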